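\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\hg}{\hat{\boldsymbol{g}}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Qin}{Q_{\mathrm{in}}}

\begin{document}

\title{A Short Proof of a Corrected Convergence Bound for Clustered
Federated Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In this paper, the main convergence theorem of Wei, Xu, Mao, and Chen for
clustered federated learning (CFL) with differential privacy (DP) is
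revisited. That theorem is false as printed, so it cannot be proved at its
stated strength: on a two-dimensional quadratic loss, it asserts that
$67/8\le 1$. We prove a corrected theorem under the same assumptions and for
all values of the parameters. The correction changes the contraction factor,
counts the users that wrongly enter a cluster as well as those missing from
it, and reduces the DP noise term by a factor of the model dimension. Earlier
proofs of bounds of this type split the aggregated gradient into reweighted
partial sums. Ours uses only the fact that the residuals about a weighted mean
sum to zero, which handles user selection and both kinds of clustering error
in one subtraction. We also recover convergence to a neighborhood of the
optimum and a non-convex extension. Explicit examples show why each
enlargement of the printed bound is needed.
\end{abstract}}

\maketitle

\section{Introduction}

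Clustered federated learning (CFL) trains one model for each group of users
with similar data. Over a wireless network, the gradient applied to such a
model differs from the true gradient of its group for three reasons. First,
some members of the group are absent, because they are not scheduled or
because they choose the wrong task. Second, members of other groups may join
by mistake. Finally, every participant adds noise for differential privacy
(DP). Wei, Xu, Mao, and Chen \cite[Theorem~1]{wei} stated a one-iteration
bound on the expected loss that is meant to cover these effects.

The closest earlier analyses concern the first effect. In particular, the
authors in \cite[Lemma~2.1 and Section~3.1]{fs} analyzed a gradient step with
error, and bounded the error of a subset average by separating a reweighted
sampled part from an unsampled part. The work in \cite[Theorem~1]{chen} gave a
bound for wireless federated learning with user selection and packet errors,
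and the first case of our theorem has its contraction factor. In \cite{as},
the authors derived a recursion of the same form for general biased and noisy
gradients. However, \cite{fs,chen} require the participants to be a subset of
the target population, which fails in CFL, while \cite{as} takes a bound on
the bias as a hypothesis.

Other works allow the aggregate to be contaminated or wrongly weighted. The
authors in \cite{ghosh} analyzed CFL with misclassified users under
statistical and initialization assumptions. The work in \cite{rodio} bounded
the bias of federated learning by the total variation distance between actual
and target weights. In \cite{resam}, the distance from a robust aggregate to
the honest average was bounded by a multiple of the diameter of the honest
vectors. However, these results use assumptions different from those of
\cite{wei} and do not yield its bound.

Our aim is a shorter proof of the theorem in \cite{wei}. Since its printed
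form is false, what we prove is a corrected form. Our contributions are the
following.
\begin{itemize}
\item We disprove \cite[Theorem~1]{wei} and locate two independent errors in
its proof.
\item We prove a corrected bound with no additional hypothesis. The
aggregation error is controlled by subtracting two sums of residuals, with no
reweighting of partial sums and no random denominator. Passing to residuals is
a familiar device for ratio estimators \cite{cochran}. The descent step that
follows is the standard one \cite{polyak,fs}, and we include it in full.
\item We identify cases in which the printed inequality does hold, and derive
corrected versions of the two results that \cite{wei} deduces from it.
\end{itemize}

Section~\ref{sec:model} describes the model and the printed claim.
Section~\ref{sec:analysis} states the corrected theorem and its consequences.
Section~\ref{sec:examples} gives the counterexamples, and
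Section~\ref{sec:conclusions} concludes. The main proof is in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

Consider finitely many users, each belonging to one of $K$ learning tasks. We
fix one task and one iteration, and condition on everything that happened
before that iteration. Table~\ref{tb:notation} collects the symbols.

\begin{table}[t]
\caption{List of Notations}\label{tb:notation}
\centering
\begin{tabular}{|c||l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$\cT$ & Users that belong to the task\\ \hline
$\cS$ & Users aggregated for the task (random)\\ \hline
$X_i$, $N$ & Number of samples of user $i$ and of $\cT$\\ \hline
$\bg_i$, $\bg$, $\hg$ & Mean gradient of user $i$, of $\cT$, and of $\cS$\\ \hline
$\Delta$, $\Delta^+$ & Optimality gap before and after the update\\ \hline
$Q_0$, $\Qin$ & Expected missing and foreign data, over $N$\\ \hline
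$\kappa$ & The ratio $\mu/L$\\ \hline
\end{tabular}
\end{table}

\subsection{Procedure of One CFL Iteration}

\emph{1) Loss and gradients:} User $i$ holds $X_i$ samples with differentiable
losses $l_{i,1},\ldots,l_{i,X_i}$ on $\mathbb{R}^d$. Let $\cT$ be the nonempty
set of users that belong to the task, and let $N=\sum_{i\in\cT}X_i$. The loss
of the task is $F=\frac1N\sum_{i\in\cT}\sum_m l_{i,m}$. At the current global
model $\bw$, put
\begin{equation}\label{eq:g}
\bg_i=\frac{1}{X_i}\sum_{m=1}^{X_i}\nabla l_{i,m}(\bw),\quad
\bg=\nabla F(\bw)=\frac1N\sum_{i\in\cT}X_i\bg_i .
\end{equation}

\emph{2) Clustering and selection:} Let $a_i\in\{0,1\}$ indicate whether user
$i$ is connected to a base station. User $i$ chooses a wrong task with
probability $p_i$, all wrong tasks being equally likely. The set $\cS$
consists of the connected users that choose the task under study. Thus
$\Pr(i\in\cS)$ equals $a_i(1-p_i)$ for $i\in\cT$, and $a_ip_i/(K-1)$ for
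$i\notin\cT$. The choices of different users may be dependent.

\emph{3) Private aggregation:} User $i$ adds noise
$\bn_i\sim\mathcal{N}(0,\sigma_i^2\mathbf{I}_d)$, independent of $\cS$, with
$\sigma_i\le\sigma_{\max}$. With learning rate $1/L$, the update analyzed in
\cite[(12)--(15)]{wei} is
\begin{equation}\label{eq:update}
\bw^+=\bw-\frac1L(\hg+\bn),
\end{equation}
where
\begin{equation}\label{eq:ghat}
\hg=\frac{\sum_{i\in\cS}X_i\bg_i}{\sum_{i\in\cS}X_i},\qquad
\bn=\frac{\sum_{i\in\cS}X_i\bn_i}{\sum_{i\in\cS}X_i}.
\end{equation}
The case $\cS=\emptyset$ is left undefined in \cite{wei}. We then set
$\hg=\bn=0$. None of our counterexamples uses this convention.

\subsection{Problem Formulation}

We work under the following assumptions of \cite{wei}.
\begin{itemize}
\item (A1) $\nabla F$ is $L$-Lipschitz. In particular, for all $\bv$,
\[
F(\bw+\bv)\le F(\bw)+\bg^T\bv+\tfrac L2\|\bv\|^2 .
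\]
\item (A2) $F$ is $\mu$-strongly convex, with $0<\mu\le L$. In particular, for
all $\bv$,
\[
F(\bw+\bv)\ge F(\bw)+\bg^T\bv+\tfrac\mu2\|\bv\|^2 .
\]
\item (A3) There are constants $\zeta_1,\zeta_2\ge0$ such that, for all $i$
and $m$,
\[
\|\nabla l_{i,m}(\bw)\|^2\le\zeta_1+\zeta_2\|\bg\|^2 .
\]
\end{itemize}
Twice differentiability, which is also assumed there, is not needed. Let $F^*$
be the minimum of $F$, and write $\Delta=F(\bw)-F^*$,
$\Delta^+=F(\bw^+)-F^*$, and $\kappa=\mu/L$. The expected fraction of the
task's data that is missing from the aggregate is
\begin{equation}\label{eq:Q0}
Q_0=1-\frac1N\sum_{i\in\cT}X_ia_i(1-p_i).
\end{equation}
After substituting its constant $Q_{1,k,t}=(1-\kappa+4\kappa\zeta_2)Q_0$, the
claim of \cite[Theorem~1]{wei} reads
\begin{equation}\label{eq:printed}
\E\Delta^+\le(1-\kappa+4\kappa\zeta_2)Q_0\Delta
+\frac{2\zeta_1Q_0}{L}+\frac{d^2\sigma_{\max}^2}{2L}.
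\end{equation}
We denote its right-hand side by $P$. If $\cS=\cT$ and there is no noise, then
$P=0$. Hence \eqref{eq:printed} would imply that one gradient step minimizes
every smooth strongly convex function. The problem is therefore to find a valid
bound of the same kind under (A1)--(A3).

\section{Analysis of the CFL Convergence Rate}\label{sec:analysis}

The aggregation error is governed by the data in the symmetric difference
$\cS\triangle\cT$. Define
\begin{equation}\label{eq:Q}
\Qin=\frac1N\sum_{i\notin\cT}\frac{X_ia_ip_i}{K-1},\qquad
Q=\min\{1,\,Q_0+\Qin\}.
\end{equation}
By linearity of expectation,
\begin{equation}\label{eq:mass}
\E\Big[\frac1N\sum_{i\in\cS\triangle\cT}X_i\Big]=Q_0+\Qin .
\end{equation}

\subsection{Convergence with Convex Loss Functions}

\begin{theorem}\label{th:main}
Under (A1)--(A3), the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\E\Delta^+\le A\Delta+\frac{2\zeta_1Q}{L}+\frac{d\sigma_{\max}^2}{2L},
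\end{equation}
where
\begin{equation}\label{eq:A}
A=\begin{cases}
1-\kappa+4\kappa\zeta_2Q, & \text{if } 4\zeta_2Q\le1,\\
4\zeta_2Q, & \text{if } 4\zeta_2Q>1.
\end{cases}
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} The proof is given in the Appendix. \hfill$\Box$

\smallskip
Theorem~\ref{th:main} supports most of the design advice in \cite{wei}: the
bound improves with more accurate clustering, with less noise, and with more
connected data from $\cT$. It also shows that connecting an unreliable user of
another task has a cost. With $\Qin=0$ and no noise, its first case has the
per-iteration factor and the additive term of \cite[Theorem~1]{chen}. The next
result measures its distance from the printed claim.

\begin{corollary}\label{co:printed}
Assume (A1)--(A3) and $Q=Q_0$. If $4\zeta_2Q_0\le1$ or $\mu=L$, then
\begin{equation}\label{eq:repair}
\E\Delta^+\le P+(1-\kappa)(1-Q_0)\Delta .
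\end{equation}
In particular, \eqref{eq:printed} holds when $\mu=L$ and $\Qin=0$, and also
when $Q_0=1$ and $\zeta_2\le1/4$.
\end{corollary}
\noindent\textbf{Proof.} The two formulas in \eqref{eq:A} agree when
$\kappa=1$, so either hypothesis gives $A=1-\kappa+4\kappa\zeta_2Q_0$. This
exceeds the coefficient of $\Delta$ in $P$ by $(1-\kappa)(1-Q_0)$. Finally,
$d\le d^2$. \hfill$\Box$

\smallskip
We now let the iteration index $t$ vary, and write $\Delta_t$ for the gap of
the $t$-th global model $\bw_t$, with $\bw_0$ fixed.

\begin{proposition}\label{pr:conv}
Suppose that (A1)--(A3) and $Q\le q$ hold almost surely at every iteration,
with fixed constants satisfying $4\zeta_2q<1$. Then
\begin{equation}\label{eq:conv}
\E\Delta_t\le\big(1-\kappa(1-4\zeta_2q)\big)^t\Delta_0
+\frac{4\zeta_1q+d\sigma_{\max}^2}{2\mu(1-4\zeta_2q)} .
\end{equation}
\end{proposition}
\noindent\textbf{Proof.} The right-hand side of \eqref{eq:main} is
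nondecreasing in $Q$. Replace $Q$ by $q$, take total expectations, and sum the
resulting geometric series. \hfill$\Box$

\smallskip
The choice $q=1$ is always available. It recovers the condition $\zeta_2<1/4$
of \cite[Proposition~1]{wei}, with a corrected limiting gap. The freedom to
take $q<1$ matters, however. If $\zeta_2<1$, then averaging (A3) gives
$\|\bg\|^2\le\zeta_1/(1-\zeta_2)$, which by strong convexity confines $\bw$ to
a fixed ball (compare \cite{nguyen}). An update with nondegenerate Gaussian
noise leaves that ball with positive probability. With such noise, (A3) can
hold almost surely throughout training only if $\zeta_2\ge1$, and
Proposition~\ref{pr:conv} still applies when $q$ is small.

\subsection{Convergence with Non-convex Loss Functions}

Convexity enters only in the last step of the Appendix. We now drop (A2) and
assume that $F^*=\inf F$ is finite. Part (i) below corrects
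\cite[Theorem~2]{wei}. Its hypothesis on $\|\bg\|$ is the inequality
\cite[(25)]{wei} through which $\eta$ is introduced there.

\begin{theorem}\label{th:nonconvex}
Assume (A1) and (A3).

(i) If $4\zeta_2Q\le1$ and $\|\bg\|^2\ge2\mu\Delta-\eta$, then \eqref{eq:main}
holds with $\eta(1-4\zeta_2Q)/(2L)$ added to its right-hand side.

(ii) If (A3) and $Q\le q$ hold almost surely at every iteration, with
$4\zeta_2q<1$, then for all $T\ge1$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bw_t)\|^2\le
\frac{2L\Delta_0/T+4\zeta_1q+d\sigma_{\max}^2}{1-4\zeta_2q}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} Inequality \eqref{eq:master} in the Appendix uses only
(A1) and (A3). For (i), insert the lower bound on $\|\bg\|^2$ into it. For
(ii), replace $Q$ by $q$ in it, take total expectations, sum over $t<T$, and
use $\Delta_T\ge0$. \hfill$\Box$

\section{Counterexamples and Analysis}\label{sec:examples}

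Theorem~\ref{th:main} enlarges the printed bound in three ways. It does not
multiply $1-\kappa$ by $Q_0$, it includes $\Qin$, and it has a second case for
large $\zeta_2Q$. We show that none of these changes can be omitted. Throughout
this section, $d=2$ and
\begin{equation}
F(\bu)=\tfrac12\left(\mu u_1^2+Lu_2^2\right),
\end{equation}
so that (A1) and (A2) hold and $F^*=0$.

\emph{1) The printed bound fails with perfect clustering.} Take two tasks,
each with one connected user holding one sample. The losses are $F(\bu)$ and
$F(\bu-\bv)$, and the current models are $\bw=(x,0)$ and $\bw+\bv$. Both users
choose their own task, so $Q_0=\Qin=0$. For large $\|\bv\|$, this is also the
outcome of the identity rule \cite[(4)]{wei} with any fixed positive weight on
the loss, since the other term of that rule is bounded. Assumption (A3) holds
at every model with $\zeta_1=2\|\nabla F(\bv)\|^2$ and $\zeta_2=2$. At $\bw$,
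it also holds for any prescribed $\zeta_2$ once $\zeta_1$ is large.

With noise level $\sigma$, we have $\bw^+=((1-\kappa)x,0)-\bn/L$. Hence
\[
\E\Delta^+=(1-\kappa)^2\frac{\mu x^2}{2}+\frac{(\mu+L)\sigma^2}{2L^2},
\qquad P=\frac{2\sigma^2}{L}.
\]
For every $\mu<L$ and every $\sigma$, \eqref{eq:printed} fails when $x$ is
large. For example, $\mu=1$, $L=2$, $\sigma=1$, and $x=8$ give
$\E\Delta^+=67/8$ and $P=1$.

The corresponding error is in the last step of the proof in \cite{wei}. For
$\zeta_2\le1/4$, its inequalities (53) and (54) give the factor
$1-\kappa(1-4\zeta_2)Q_0$. Its conclusion (55) has $Q_0$ in place of the
leading $1$. When $Q=Q_0$, our factor $A$ is at most the one obtained by
restoring that $1$.

\emph{2) The failure persists in the limit.} Let $\cT$ contain two users with
one sample each and losses $F(\bu)-u_1$ and $F(\bu)+u_1$. Only the first is
connected. There are no other users, no clustering errors, and no noise, so
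$Q_0=1/2$. At $\bw=(1/\mu,0)$, the two gradients are $(0,0)$ and $(2,0)$. The
model therefore never moves, and (A3) holds at every iteration with
$\zeta_1=31/8$ and $\zeta_2=1/8$. Here
\[
\Delta^+=\Delta=\frac1{2\mu},\qquad P=\frac{1+15\kappa}{2}\,\Delta ,
\]
which contradicts \eqref{eq:printed} when $\kappa<1/15$. Iterating
\eqref{eq:printed} would give a limiting gap of at most $8/L$, whereas the gap
remains $1/(2\mu)$. The factor $1/\mu$ in \eqref{eq:conv} is thus necessary.

\emph{3) Foreign users must be counted.} Return to the two users of the first
example, with $\mu=L=1$, $\bw=0$, $\bv\ne0$, and no noise. The first user is
always correct, while the second is wrong with probability $p>0$. In that
event $\bw^+=\bv/2$, and otherwise $\bw^+=0$. Thus
\[
\E\Delta^+=p\|\bv\|^2/8>0,\qquad \Delta=Q_0=0 .
\]
No change in the coefficients of $\Delta$ and $Q_0$ can therefore repair
\eqref{eq:printed}. The foreign users are lost in \cite[(46)]{wei}, where a
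minus sign is kept when the triangle inequality is applied.

\emph{4) The second case of \eqref{eq:A} is needed.} Take $K=2$, $\bw=(0,1)$,
no noise, and two connected users. The only user of $\cT$ has $X$ samples with
loss $F$ and is wrong with probability $p\in(1/4,1)$. The other user has one
sample with loss $F(\bu-2\bw)$ and is always wrong. Its gradient is $-\bg$, so
(A3) holds at $\bw$ with $\zeta_1=0$ and $\zeta_2=1$. With probability $p$, it
is the only participant and $\bw^+=2\bw$. Hence $\E\Delta^+\ge4p\Delta$, while
$Q\to p$ as $X\to\infty$. The factor $4\zeta_2Q$ is thus attained in the
limit. For $\mu<L$, the first formula in \eqref{eq:A} would give the smaller
limit $1+\kappa(4p-1)$.

\section{Conclusions}\label{sec:conclusions}

We have shown that the CFL convergence bound of \cite{wei} is false as printed,
and we have proved a replacement under the same assumptions. The proof rests on
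one cancellation, which bounds the aggregation error by the amount of data on
which the actual and intended clusters disagree. Linear convergence to a
neighborhood of the optimum survives, with a different rate and a different
limiting gap. We do not claim that the constants are optimal for every choice
of the parameters.

\appendix[Proof of Theorem 1]

Put $G=(\zeta_1+\zeta_2\|\bg\|^2)^{1/2}$. Each of $\bg_i$, $\bg$, and $\hg$ is
an average of sample gradients or is zero. By (A3), any two of them are at
distance at most $2G$. By \eqref{eq:g} and \eqref{eq:ghat},
\begin{equation}\label{eq:residuals}
\sum_{i\in\cT}X_i(\hg-\bg_i)=N(\hg-\bg),\quad
\sum_{i\in\cS}X_i(\hg-\bg_i)=0 .
\end{equation}
Subtract the second identity from the first. The users in $\cS\cap\cT$ cancel,
so
\[
\|\hg-\bg\|\le\frac{2G}{N}\sum_{i\in\cS\triangle\cT}X_i .
\]
Together with \eqref{eq:mass} and $\|\hg-\bg\|\le2G$, this gives
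\begin{equation}\label{eq:error}
\E\|\hg-\bg\|^2\le2G\,\E\|\hg-\bg\|\le4G^2Q .
\end{equation}

Next, completing the square in (A1) shows that, for every $\bv$,
\begin{equation}\label{eq:descent}
F(\bw-\bv/L)\le F(\bw)+\frac{\|\bv-\bg\|^2-\|\bg\|^2}{2L}.
\end{equation}
Take $\bv=\hg+\bn$. Given $\cS$, the vector $\hg$ is fixed and $\bn$ is zero
or a fixed average of the $\bn_i$, so $\bn$ has mean zero and second moment at
most $d\sigma_{\max}^2$. Hence \eqref{eq:error} gives
$\E\|\bv-\bg\|^2\le4G^2Q+d\sigma_{\max}^2$, and therefore
\begin{equation}\label{eq:master}
\E\Delta^+\le\Delta-\frac{1-4\zeta_2Q}{2L}\|\bg\|^2
+\frac{2\zeta_1Q}{L}+\frac{d\sigma_{\max}^2}{2L}.
\end{equation}

Finally, $2\mu\Delta\le\|\bg\|^2\le2L\Delta$. The lower bound follows by
minimizing both sides of (A2) over $\bv$, and the upper bound follows from
\eqref{eq:descent} with $\bv=\bg$, since $F\ge F^*$. Inserting the lower bound
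into \eqref{eq:master} when $4\zeta_2Q\le1$, and the upper bound otherwise,
yields \eqref{eq:main}. \hfill$\Box$

\end{document}
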